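\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\allowdisplaybreaks
\theoremstyle{plain}
\newtheorem{theorem}[subsection]{Theorem}
\newtheorem{prop}[subsection]{Proposition}
\newtheorem{cor}[subsection]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[subsection]{Definition}
\newtheorem{fact}[subsection]{Fact}
\newtheorem{remark}[subsection]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathcal E}
\newcommand{\ep}{\varepsilon}
\newcommand{\ph}{\varphi}
\DeclareMathOperator{\card}{card}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\inte}{int}

\begin{document}

\title[Metric independence and self-similar constraints]{Constrained quantization: independence of the Riemannian metric and self-similar constraints}
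\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the excess of the $n$th constrained quantization error over its limit. The constraint $S$ is compact, and the source has a bounded, compactly supported density that is bounded away from zero near $S$. We prove that a change of Riemannian metric alters the excess by at most a constant factor, uniformly in $n$ and with no regularity assumption on $S$. Hence the upper and lower constrained quantization dimensions of each order are diffeomorphism invariants of $S$ alone. Two norms on $\R^k$, $k\ge2$, give excesses that are comparable uniformly in $n$ and $S$ if and only if each unit ball has a dilate of the other as a Minkowski summand.

For squared error, we compute the invariant for every self-similar set with the open set condition that is planar or has a finite rotation group. It equals $\sup_F 2s_F/(2+\dim F-s_F)$, where $F$ runs over the faces of the convex hull of $S$, the hull included, and $s_F=\dim_H(S\cap F)$. If the faces of dimension less than $k$ give a strictly smaller supremum, the ratios are non-lattice, and the density is continuous near $S$, we also obtain a Zador formula for the coefficient and the limiting distribution of the optimal points. The dimension formula fails for a self-similar set in $\R^5$ with an infinite rotation group.
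\end{abstract}

\maketitle

\section{Introduction}

Quantization replaces a probability distribution by finitely many points (see \cite{GL}). In constrained quantization, introduced by Pandey and Roychowdhury \cite{PR}, the points must be taken from a prescribed set.

Let $(M,d)$ be either $\R^k$ with a norm or a complete, connected, smooth Riemannian manifold of dimension $k$. Let $P$ be a compactly supported Borel probability measure on $M$, let $0<r<\infty$, and let $S\subseteq M$ be a nonempty compact set, called the \emph{constraint}. The \emph{$n$th constrained quantization error} is
\[
V_{n,r}=\inf\Big\{\int d(x,\alpha)^r\,dP(x):\ \alpha\subseteq S,\ 1\le\card\alpha\le n\Big\}.
\]
The infimum is attained, and a minimizer is an \emph{optimal set of $n$-points}. As $n\to\infty$, the error decreases to $V_{\infty,r}=\int d(x,S)^r\,dP(x)$. For nonempty closed $A\subseteq S$ put
\[
\E(A,S)=\int\big(d(x,A)^r-d(x,S)^r\big)\,dP(x).
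\]
The \emph{excess} is $E_n(S)=V_{n,r}-V_{\infty,r}$, which is the minimum of $\E(\alpha,S)$ over the same sets $\alpha$.

\begin{defi}
The source $P$ is \emph{regular on} a compact set $X$ if it has a bounded, compactly supported density that is bounded away from zero on a neighborhood of $X$.
\end{defi}

If $S$ is infinite and $P$ is regular on $S$, then $E_n(S)$ is positive and strictly decreasing. Following \cite{PR}, the \emph{lower} and \emph{upper constrained quantization dimensions} $\underline D_r$ and $\overline D_r$ are the lower and upper limits of $r\log n/(-\log E_n(S))$. When they agree we write $D_r$. The limit of $n^{r/D_r}E_n(S)$, if it exists, is the \emph{constrained quantization coefficient}.

A change of metric usually moves $V_{\infty,r}$ by far more than $E_n(S)$, so a bi-Lipschitz estimate does not compare the excesses. We compare instead the gains made by adding one point at a time. Primes will denote quantities formed from a second triple $(M',d',P')$.

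\begin{prop}\label{one}
Let $X$ be a compact topological subspace of both $M$ and $M'$.
\begin{enumerate}
\item Suppose that $\E(A,A\cup\{b\})\le C\,\E'(A,A\cup\{b\})$ for all nonempty closed $A\subseteq X$ and all $b\in X$. Then $\E(A,S)\le C\,\E'(A,S)$ for all nonempty closed $A\subseteq S\subseteq X$. In particular, $E_n(S)\le CE_n'(S)$ for all $n$.
\item The hypothesis of \textup{(1)} holds with $C=C_0/c$ if for every $b\in X$ there is a Borel map $T_b$ into $M'$, defined $P$-almost everywhere, such that $(T_b)_*P\le C_0P'$ and
\[
d'(T_bx,y)^r-d'(T_bx,b)^r\ge c\,\big(d(x,y)^r-d(x,b)^r\big)
\]
whenever $y\in X$ and $d(x,y)>d(x,b)$.
\end{enumerate}
\end{prop}

\begin{proof}
(1) Let $(b_j)$ be dense in $S$, and put $A_0=A$ and $A_j=A_{j-1}\cup\{b_j\}$. By monotone convergence, $\E(A,S)=\sum_{j\ge1}\E(A_{j-1},A_j)$, and likewise for $\E'$. Compare the two series term by term.

(2) The integrand of $\E(A,A\cup\{b\})$ is $u(x)=(d(x,A)^r-d(x,b)^r)_+$. If $u(x)>0$, the assumed inequality applies to every $y\in A$, and taking the infimum gives $u'(T_bx)\ge c\,u(x)$. Hence $c\int u\,dP\le\int u'\circ T_b\,dP\le C_0\int u'\,dP'$.
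\end{proof}

\subsection{Motivation and Work Done}
The last section of \cite{PR} asks how curvature and distortion of the metric affect constrained quantization, and whether optimal configurations are stable under deformations of $S$. It also asks how convexity and fractal structure determine the dimension and the coefficient, and in particular whether the dimension is the Hausdorff or Minkowski dimension of a sufficiently regular $S$. We address these questions for regular sources.

Theorem~\ref{riem} shows that, for every compact constraint and every order $r$, the excess is independent of the Riemannian metric and of the source up to a constant factor. The comparison holds for each set of points separately. Thus a set that is optimal for one metric is optimal up to a constant for any other, and $\underline D_r$, $\overline D_r$ depend only on how $S$ sits in the smooth structure. For Euclidean squared error and a positive Lipschitz density on a convex body, a deformation of $C^2$-size $\ep$ changes the excess by a factor $1+O(\ep)$, uniformly in $n$ (Theorem~\ref{stab}). Norms behave differently, and Theorem~\ref{norms} determines exactly which pairs of norms give uniformly comparable excesses.

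We then take $r=2$ and a self-similar set $S$ with the open set condition. If $S$ is planar, or if its rotation group is finite, Theorem~\ref{face} gives
\begin{equation}\label{formula}
D_2=\sup_F\ \frac{2\dim_H(S\cap F)}{2+\dim F-\dim_H(S\cap F)}.
\end{equation}
Here $F$ runs over the nonempty faces of the convex hull of $S$, including the hull itself. For these sets $D_2<\dim_HS$ whenever $\dim_HS$ is not an integer. Theorem~\ref{zador} gives the coefficient and the distribution of the optimal points when the hull has interior and strictly dominates in \eqref{formula}, the ratios are non-lattice, and the density is continuous near $S$. Finally, Theorem~\ref{five} shows that some restriction on the rotations is necessary: in $\R^5$ one can have $D_2>\dim_HS$ in the sense of the lower dimension.

\subsection{Relation to the literature on quantization and convex geometry}
Without a constraint, the asymptotics for absolutely continuous sources are due to Zador \cite{Z} and to Bucklew and Wise \cite{BW}; see Gruber \cite{Gru} for manifolds. Self-similar sources were treated by Graf and Luschgy \cite{GL2,GL3} and P\"otzelberger \cite{Po}. The explicit constrained computations in \cite{PR} concern lines and circles, and in \cite{PR2} it is the source that is fractal.

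The closest general results are those of Qian \cite{Q}, who compares the excess with ordinary quantization errors of the projected source. In our Euclidean setting they give $\overline D_2\le2\,\overline{\dim}_BS$, where $\dim_B$ is box dimension. They also give lower bounds under a growth condition on the distance, which holds for convex and uniformly prox-regular constraints.

Several ingredients of our proofs come from elsewhere.
\begin{itemize}
\item The pointwise estimate in Section~\ref{secR} is a version of the fact that small $C^2$ functions are $d^2/2$-convex \cite[Theorem~13.5]{Vi}.
\item Parametrizing Minkowski sums by gradient maps is an idea of Gromov \cite{Gro}, developed in \cite{ADM}.
\item Proposition~\ref{thin} is a form of Furstenberg's principle for families of sets closed under magnification \cite{Fu}.
\item Planar results close to Proposition~\ref{hull} are in \cite{TD,Va}; the count of rotation angles appears in \cite{TD}.
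\item We use a case of Hoffman's error bound \cite{Ho}, and a Lagrangian formulation as in \cite{GLL}. Renewal theory is a standard tool for self-similar asymptotics.
\end{itemize}

\subsection{Delineation}
Section~\ref{secP} collects facts about self-similar sets. Sections~\ref{secR} and~\ref{secN} treat changes of Riemannian metric and of norm. Section~\ref{secS} contains the geometric estimates for self-similar constraints, and Section~\ref{secD} derives the dimension and the coefficient from them. Section~\ref{secF} lists what remains open.

\section{Preliminaries}\label{secP}

The letters $c,C$ denote positive constants that may change from line to line. For compact $X\subseteq\R^k$, the support function is $h_X(v)=\max_{x\in X}v\cdot x$.

Let $\ph_i(x)=\rho_iO_ix+a_i$, $1\le i\le N$, where $N\ge2$, $0<\rho_i<1$ and $O_i$ is orthogonal. The \emph{rotation group} $G$ is the group generated by the $O_i$; reflections are allowed. We assume the \emph{open set condition}: for some nonempty bounded open set $\mathcal O$, the sets $\ph_i(\mathcal O)$ are disjoint subsets of $\mathcal O$. Let $S=\bigcup_i\ph_i(S)$ be the attractor and $K$ its convex hull. After a similarity we may assume that $0\in S$ and $\operatorname{diam}S=1$.

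For a word $w=i_1\cdots i_m$, the map $\ph_w=\ph_{i_1}\circ\cdots\circ\ph_{i_m}$ has linear part $\rho_wO_w$. Put $S_w=\ph_w(S)$ and $K_w=\ph_w(K)$. An infinite word $\omega$ is a \emph{coding} of $y$ if $y\in S_{\omega|m}$ for all its prefixes $\omega|m$. For $0<\eta<1$, let $W(\eta)$ consist of the words with $\rho_w\le\eta$ that have no proper prefix with this property. We shall use the identity
\begin{equation}\label{supp}
h_{K_w}(v)-h_{K_{wi}}(v)=\rho_w\,(h_K-h_{K_i})(O_w^{-1}v)\ge0 .
\end{equation}

\begin{fact}[\cite{Hu,Sc}]\label{fact}
The Hausdorff and Minkowski dimensions of $S$ equal the solution $s$ of $\sum_i\rho_i^s=1$, and $0<\mathcal H^s(S)<\infty$. The normalized measure $\mu=\mathcal H^s|_S/\mathcal H^s(S)$ is the law of the point coded by independent letters with probabilities $\rho_i^s$. The sets $W(\eta)$ and $\{w:\rho_w>\eta\}$ have at most $C\eta^{-s}$ elements, and a ball of radius $\eta$ meets $S_w$ for at most $C$ words $w\in W(\eta)$. The set $\mathcal O$ can be chosen to meet $S$.
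\end{fact}

We fix such an $\mathcal O$. It contains some $S_v$, and almost every coding contains the word $v$. Hence $\mu(\mathcal O)=1$.

Call an open set \emph{$\tau$-thin} if there is a finite set $W$ of words with $\sum_{w\in W}\rho_w^\tau\le\frac12$ such that every coding of every point of $S$ in that open set has a prefix in $W$.

\begin{prop}\label{thin}
\textup{(1)} Every compact $Y\subseteq S$ with $\dim_HY<\tau$ lies in a $\tau$-thin open set.

\textup{(2)} Let $\mathcal F$ be a family of subsets of $S$ such that $S\cap\ph_w^{-1}(Y)$ lies in a member of $\mathcal F$ for all $Y\in\mathcal F$ and all words $w$. If every member lies in one of finitely many $\tau$-thin open sets, then
\[
\sup_{Y\in\mathcal F}\ \sum_{w:\,S_w\cap Y\ne\emptyset}\rho_w^\tau<\infty .
\]
\end{prop}

\begin{proof}
(1) Cover $Y$ by finitely many open balls with radii $\eta_j$ such that $\sum_j\eta_j^\tau$ is small. For each $j$, take the words $w\in W(\eta_j)$ for which $S_w$ meets the $j$th ball. By Fact~\ref{fact}, the sum of $\rho_w^\tau$ over all these words is at most $C\sum_j\eta_j^\tau\le\frac12$.

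(2) Let $\Sigma_m<\infty$ be the supremum with the sum restricted to words of length at most $m$. Let $l$ bound the lengths of the words in the finitely many sets $W$. If $w$ is longer than $l$ and $S_w$ meets $Y$, then $w=w'w''$, where $w'$ belongs to the set $W$ associated with $Y$ and $S_{w''}$ meets $S\cap\ph_{w'}^{-1}(Y)$. So $\Sigma_m\le C+\frac12\Sigma_m$ with $C$ independent of $m$.
\end{proof}

\begin{prop}\label{hull}
\textup{(1)} If $G$ is finite, then $K$ is a polytope.

\textup{(2)} If $k=2$, then as $\delta\to0$ there are convex polygons $Q_\delta$ with $\delta^{-o(1)}$ vertices, all in $S$, such that every point of $S$ is within $\delta$ of $Q_\delta$.
\end{prop}

\begin{proof}
(1) For each $v\in\R^k$ choose a letter $i(v)$ with $h_{K_{i(v)}}(v)=h_K(v)$. Given $v$, define $\omega$ by $\omega_{m+1}=i(O_{\omega|m}^{-1}v)$. By \eqref{supp}, the point $y$ coded by $\omega$ satisfies $v\cdot y=h_K(v)$. Each of the vectors $O_{\omega|m}^{-1}v$ determines the next, and they take at most $\card G$ values. So $\omega$ is eventually periodic, with preperiod and period at most $\card G$. There are finitely many such points $y$, and $K$ is their convex hull.

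(2) Let $m\ge2$ be least with $(\max_i\rho_i)^{m^2}\le\delta$, and let $Q_\delta$ be the convex hull of the points $\ph_w(0)$ with $w$ of length $m^2$. Only the number of vertices needs an argument.

Words of length $m$ have at most $m^C$ different linear parts. Indeed, the ratio depends only on the letter counts. The orthogonal part is determined by its orientation and by an integer combination of $N$ fixed angles with coefficients in $[-m,m]$.

Cut $w$ into $m$ blocks $w_1,\dots,w_m$ of length $m$, with linear parts $A_1,\dots,A_m$. Then
\[
\ph_w(0)=\sum_{l=1}^mA_1\cdots A_{l-1}\,\ph_{w_l}(0).
\]
For prescribed $A_1,\dots,A_m$, these points form a Minkowski sum of $m$ planar sets with at most $N^m$ points each. The convex hull of such a sum has at most $mN^m$ vertices. So $Q_\delta$ has at most $m^{Cm+1}N^m=\delta^{-o(1)}$ vertices.
\end{proof}

\section{Constrained quantization when the Riemannian metric is changed or the constraint is deformed}\label{secR}

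\begin{theorem}\label{riem}
Let $(M,g)$ and $(M',g')$ be complete connected smooth Riemannian manifolds, and let $X\subseteq M$ be compact. Let $\Phi$ be a smooth diffeomorphism from a neighborhood of $X$ onto an open subset of $M'$. Let $P$ be regular on $X$, let $P'$ be regular on $\Phi(X)$, and let $0<r<\infty$. Then there is a constant $C$ such that
\[
C^{-1}\E(A,S)\le\E'(\Phi(A),\Phi(S))\le C\,\E(A,S)
\]
for all nonempty closed $A\subseteq S\subseteq X$. In particular, $C^{-1}E_n(S)\le E_n'(\Phi(S))\le CE_n(S)$ for all such $S$ and all $n$.
\end{theorem}

\begin{proof}
Identify the neighborhood with its image. By symmetry it suffices to construct the maps $T_b$ of Proposition~\ref{one}.

Let $R$ be the $d$-diameter of $X\cup\supp P$. For $b,y\in X$, choose a tangent vector $w$ at $b$ with $\exp_b'w=y$ and $|w|'=d'(b,y)$. We claim that there are $C_1,\ep_1>0$, independent of $b$ and $y$, such that
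\begin{align}
d(\exp_bv,y)^2&\le|v|^2-2g(v,w)+C_1|w|'^2&&\text{if }|v|\le R,\label{up}\\
d'(\exp_b'z,y)^2&\ge|z|'^2-2g'(z,w)+\tfrac12|w|'^2&&\text{if }|z|'\le\ep_1.\label{low}
\end{align}

Fix a small $\ep_0>0$, and suppose first that $|w|'\le\ep_0$. Then $y=\exp_b\tilde w$ with $\tilde w=w+O(|w|'^2)$. The left side of \eqref{up} is at most the energy $\int_0^1|\dot\gamma|^2$ of the curve $\gamma(\tau)=\exp_b((1-\tau)\tilde w+\tau v)$. This energy is a smooth function of $(b,v,\tilde w)$. At $\tilde w=0$ it equals $|v|^2$, and its differential in $\tilde w$ is $-2g(v,\cdot)$ by the first variation formula. Taylor's theorem on a compact set gives \eqref{up}.

The function $H(z,w)=d'(\exp_b'z,\exp_b'w)^2$ is smooth in $(b,z,w)$ for small $z,w$. It satisfies
\[
H(z,0)=|z|'^2,\qquad\partial_wH(z,0)=-2g'(z,\cdot),\qquad\partial_w^2H(0,w)=2g'.
\]
So $\partial_w^2H\ge g'$ when $\ep_1$ is small, and \eqref{low} follows.

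Now suppose that $|w|'>\ep_0$. Then \eqref{up} holds for large $C_1$, because its other terms are bounded. If $\ep_1\le\ep_0/8$, then \eqref{low} follows from $d'(\exp_b'z,y)\ge|w|'-|z|'$. This proves the claim.

Decrease $\ep_1$ so that it is less than the $g'$-injectivity radius on $X$, and so that the density of $P'$ is bounded below within distance $\ep_1$ of $X$. Define $v^\sharp$ by $g'(v^\sharp,\cdot)=g(v,\cdot)$. Choose $t>0$ such that $tC_1\le\frac12$ and $t|v^\sharp|'\le\ep_1$ whenever $b\in X$ and $|v|\le R$.

Outside the cut locus of $b$, which is a null set, each $x\in\supp P$ is $\exp_bv$ for a unique $v$ with $|v|=d(x,b)$. Put
\[
T_bx=\exp_b'(tv^\sharp).
\]
By \eqref{low} and \eqref{up},
\begin{equation}\label{sq}
d'(T_bx,y)^2-d'(T_bx,b)^2\ge-2tg(v,w)+tC_1|w|'^2\ge t\big(d(x,y)^2-d(x,b)^2\big).
\end{equation}
Moreover, $d'(T_bx,b)=t|v^\sharp|'$ is comparable to $d(x,b)$. For $a\ge0$ and $h>0$, the quantity $(a+h)^{r/2}-a^{r/2}$ increases with $h$ and is comparable to $h(a+h)^{r/2-1}$, with constants depending only on $r$. So \eqref{sq} implies the inequality in Proposition~\ref{one}(2).

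Finally, the Jacobian of $\exp_b$ is bounded for $b\in X$ and $|v|\le R$, so the law of $v$ has a uniformly bounded density. On $\{|v|\le R\}$, the map $v\mapsto\exp_b'(tv^\sharp)$ is injective and has Jacobian bounded below. The density of $P'$ is bounded below on its image. Hence $(T_b)_*P\le C_0P'$ uniformly in $b$, which completes the proof.
\end{proof}

\begin{cor}\label{inv}
For an infinite compact set $S$ in a connected manifold, $\underline D_r$ and $\overline D_r$ are the same for all complete Riemannian metrics and all sources regular on $S$. They are invariant under diffeomorphisms of neighborhoods of $S$.
\end{cor}

We may therefore write $\underline D_r(S)$, $\overline D_r(S)$ and $D_r(S)$. For small deformations the constant of comparison is close to one.

\begin{theorem}\label{stab}
Let $r=2$ and let $d$ be Euclidean. Let $P$ be supported on a convex body $\Omega\subseteq\R^k$, with a density $f$ that is positive and Lipschitz on $\Omega$. Let $X\subseteq\inte\Omega$ be compact. There are $C,\ep_0>0$ such that, if $\|\Phi-\mathrm{id}\|_{C^2(\R^k)}\le\ep\le\ep_0$, then
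\[
(1-C\ep)\,\E(A,S)\le\E(\Phi(A),\Phi(S))\le(1+C\ep)\,\E(A,S)
\]
for all nonempty closed $A\subseteq S\subseteq X$. In particular, $\Phi$ maps an optimal set of $n$-points for $S$ to a set whose excess is at most $(1+O(\ep))E_n(\Phi(S))$, uniformly in $n$ and $S$.
\end{theorem}

\begin{proof}
For $b\in X$ let $J=D\Phi(b)$. Put $t=1-C_1\ep$, where $C_1$ is a large constant, and
\[
T_bx=\Phi(b)+t(J^{-1})^{\mathsf T}(x-b).
\]
We have $J^{-1}(\Phi(y)-\Phi(b))=y-b+O(\ep|y-b|^2)$. So for $x\in\Omega$,
\begin{align*}
|T_bx-\Phi(y)|^2-|T_bx-\Phi(b)|^2&\ge(1-C\ep)|y-b|^2-2t(x-b)\cdot(y-b)\\
&\ge t\big(|x-y|^2-|x-b|^2\big).
\end{align*}
Also $T_bx=tx+(1-t)b'$ with $|b'-b|\le C/C_1$, so $T_b(\Omega)\subseteq\Omega$ for large $C_1$. Both the Jacobian of $T_b$ and the ratio $f(T_bx)/f(x)$ are $1+O(\ep)$. Proposition~\ref{one}, with $X$ identified with $\Phi(X)$, gives the first inequality. The second follows by applying the first to $\Phi^{-1}$ on a slightly larger compact set.
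\end{proof}

\section{Constrained quantization when the norm is changed}\label{secN}

A convex body $L'$ is a \emph{summand} of $L$ if $L=L'+L_1$ for some compact convex set $L_1$.

\begin{theorem}\label{norms}
Let $k\ge2$ and $0<r<\infty$. Let $\|\cdot\|$ and $\|\cdot\|'$ be norms on $\R^k$ with unit balls $L$ and $L'$. Let $X$ be a compact set with nonempty interior, and let $P=P'$ be regular on $X$. The following are equivalent.
\begin{enumerate}
\item There is $C$ with $C^{-1}E_n(S)\le E_n'(S)\le CE_n(S)$ for all $n$ and all nonempty closed $S\subseteq X$.
\item There is $C$ with $C^{-1}\E(A,S)\le\E'(A,S)\le C\,\E(A,S)$ for all nonempty closed $A\subseteq S\subseteq X$.
\item There is $c>0$ such that $cL'$ is a summand of $L$ and $cL$ is a summand of $L'$.
\end{enumerate}
\end{theorem}

\begin{proof}
None of the statements is affected by multiplying a norm by a constant. Clearly (2) implies (1).

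\emph{Proof that \textup{(3)} implies \textup{(2)}.} We may assume that $L=L'+L_1$ and $C_1L'=L+L_2$. For a compact convex set $Z$, let $\psi_Z$ be the convolution of $h_Z$ with the standard Gaussian density. Then $\psi_Z$ is smooth and convex, $\nabla\psi_Z$ takes values in $Z$, and $\psi_Z$ is additive in $Z$.

If $Z$ has interior, then $D^2\psi_Z$ is positive definite, since each $\partial_e^2h_Z$ with $e\ne0$ is a nonzero positive measure. Since $\psi_Z-h_Z$ is bounded, $\psi_Z(u)-p\cdot u$ has a minimum for each $p\in\inte Z$. So $\nabla\psi_Z$ is a diffeomorphism onto $\inte Z$. It follows that $\Theta=\nabla\psi_{L'}\circ(\nabla\psi_L)^{-1}$ is a diffeomorphism from $\inte L$ onto $\inte L'$ with
\[
p-\Theta(p)\in L_1,\qquad\det D\Theta\ge C_1^{-k}.
\]

Fix a nonempty closed $A\subseteq X$ and $b\in X$. Let $R$ be the $\|\cdot\|$-diameter of $X\cup\supp P$. Then
\[
\E(A,A\cup\{b\})=\int_0^RP(Y_\tau)\,r\tau^{r-1}d\tau,\qquad
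Y_\tau=\{x:\|x-b\|<\tau,\ (x+\tau L)\cap A=\emptyset\}.
\]
Choose $t\in(0,1]$ so that the density of $P$ is bounded below on $X+tRL'$. Send $x=b-\tau p\in Y_\tau$ to $x'=b-t\tau\Theta(p)$. Then
\[
x'+t\tau L'\subseteq b+\tau(L'-\Theta(p))\subseteq b+\tau(L-p)=x+\tau L,
\]
so $x'\in Y'_{t\tau}$. The map is injective and has Jacobian at least $(t/C_1)^k$. Hence $P(Y_\tau)\le CP(Y'_{t\tau})$. Integrate in $\tau$ and apply Proposition~\ref{one}(1). The reverse inequality is symmetric.

\emph{Proof that \textup{(1)} implies \textup{(3)}.} After translating and rescaling, assume that $2L\subseteq X$. Fix $C_1$ with $4L'\subseteq C_1L$. Suppose that $0<\ep<1/C_1$ and that some $b\in\inte L$ belongs to no translate of $\ep L'$ contained in $L$. We shall bound $\ep$ from below, independently of $b$. This suffices: for smaller $c$ we then have $L=cL'+\{x:x+cL'\subseteq L\}$, and the two norms can be exchanged.

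If $\|x-b\|'=\ep$, the interior of $x+\ep L'$ meets $\partial L$. By compactness and the triangle inequality, there is $\gamma>0$ such that every sufficiently dense finite $A\subseteq\partial L$ satisfies
\begin{equation}\label{shield}
d'(x,A)\le\|x-b\|'-\gamma\qquad\text{whenever }\|x-b\|'\ge\ep .
\end{equation}
Choose a finite $A_1\subseteq b+C_1\ep\,\partial L$ so dense that $d(x,A_1)<\|x-b\|$ whenever $\|x-b\|\ge C_1\ep$. For a Euclidean unit vector $e$ and small $\eta>0$, put
\[
S_1=A\cup\{b,b+\eta e\},\qquad S_2=S_1\cup A_1 .
\]

For a finite constraint $S$, the number $m(S)=E_{\card S-1}(S)$ is the least cost of deleting one point. For small $\eta$, the cheapest point of $S_1$ or $S_2$, in either norm, is $b$ or $b+\eta e$. By \eqref{shield}, these two points can be $\|\cdot\|'$-nearest to $x$ only if $\|x-b\|'<\ep$. There both are nearer than every point of $A_1$. So $m'(S_1)=m'(S_2)$, and (1) gives
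\begin{equation}\label{twins}
m(S_1)\le C^2m(S_2).
\end{equation}

Let $\Psi(x)=\|x-b\|^r$. It lies in $W^{1,1}_{\rm loc}$, so $(\Psi(x)-\Psi(x-\eta e))/\eta\to\partial_e\Psi$ in $L^1_{\rm loc}$. Divide the two deletion costs by $\eta$ and let $\eta\to0$. Their lower limits are at least the integrals of $(\partial_e\Psi)_\pm\,dP$ over the set where $b$ is strictly nearer than the points of $A$ (for $S_1$) or of $A\cup A_1$ (for $S_2$). Their upper limits are at most the same integrals with ties included.

Since $d(x,\partial L)=|1-\|x\||$, the strict cell for $S_1$ contains the convex open set
\[
Z=\{x:\|x-b\|+\|x\|<1\}\subseteq L .
\]
If $A$ is $\gamma'$-dense in $\partial L$ with $\gamma'<1-\|b\|$, the cell for $S_2$, ties included, lies in $\{\|x-b\|+\|x\|\le1+\gamma'\}$ and in $b+C_1\ep L$. Let $\eta\to0$ in \eqref{twins}, and then $\gamma'\to0$. As $\partial Z$ is a null set, we obtain
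\begin{equation}\label{limit}
\min_\pm\int_Z(\partial_e\Psi)_\pm\,dx\le C\int_{Z\cap(b+C_1\ep L)}|\partial_e\Psi|\,dx .
\end{equation}
Since $k\ge2$, we can choose $e$ orthogonal to $\int_Z\nabla\Psi\,dx$. The left side is then $\frac12\int_Z|\partial_e\Psi|\,dx$.

For $0<\tau<1$ let $\Sigma_\tau=Z\cap\{\|x-b\|=\tau\}$, with Euclidean unit normal $\nu$, and let $a(\tau)=\int_{\Sigma_\tau}|\nu\cdot e|\,d\mathcal H^{k-1}$. By the coarea formula, \eqref{limit} becomes
\begin{equation}\label{coarea}
\int_0^1\tau^{r-1}a(\tau)\,d\tau\le C\int_0^{C_1\ep}\tau^{r-1}a(\tau)\,d\tau .
\end{equation}

Let $\pi(\tau)>0$ be the volume of the projection onto $e^\perp$ of the convex body $(b+\tau L)\cap(1-\tau)L$. The boundary of this body consists of $\Sigma_\tau$, of $b-\Sigma_{1-\tau}$, and of a subset of $\partial Z$. The last sets are disjoint for different $\tau$, so they are $\mathcal H^{k-1}$-null for almost every $\tau$. Cauchy's projection formula gives
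\[
a(\tau)+a(1-\tau)=2\pi(\tau)\qquad\text{for almost every }\tau .
\]
The function $\pi^{1/(k-1)}$ is symmetric about $\frac12$, and it is concave by the Brunn--Minkowski inequality. So $\pi\le\pi(\frac12)$ everywhere, and $\pi\ge2^{1-k}\pi(\frac12)$ on $[\frac14,\frac34]$. The left side of \eqref{coarea} is therefore at least $c\,\pi(\frac12)$, while the right side is at most $C\ep^r\pi(\frac12)$. This is the required lower bound for $\ep$.
\end{proof}

\begin{remark}
Let $L'$ be the Euclidean ball. Condition (3) holds if $\partial L$ is $C^2$ with positive curvature, by Blaschke's rolling theorem \cite[Section~3.2]{Sch}. It fails for every $\ell^p$ norm with $p\ne2$.
\end{remark}

\section{Constrained quantization when the optimal elements lie on a self-similar set}\label{secS}

From now on $r=2$, the metric is Euclidean, $S$ is as in Section~\ref{secP}, and $P$ is regular on $S$. Faces of $K$ are nonempty and include $K$. Write
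\[
s_F=\dim_H(S\cap F),\qquad s_*=\sup_{\dim F<k}s_F,\qquad q_*=\sup_{\dim F<k}\frac{s_F}{2+\dim F},\qquad q=\frac s{k+2}.
\]
We consider three situations:
\begin{itemize}
\item[(a)] $G$ is finite;
\item[(b)] $k=2$;
\item[(c)] $s_*/(1+s_*)<q$.
\end{itemize}
Case (c) allows any rotation group, provided the proper faces meet $S$ in small sets. In that case $q_*<q$, because $s_F\le\dim F$.

\begin{prop}\label{lower}
Let $F$ be a face of dimension $j$ whose normal cone
\[
\mathcal N=\{v:v\cdot y=h_K(v)\text{ for all }y\in F\}
\]
has dimension $k-j$. If $\tau>0$ and $\mathcal H^\tau(S\cap F)>0$, then $E_n(S)\ge c\,n^{1-(j+2)/\tau}$.
\end{prop}

\begin{proof}
For a small constant $c_1$ and $\ell=c_1n^{-1/\tau}$, the set $S\cap F$ contains $2n$ points at mutual distance at least $\ell$. If $\alpha\subseteq S$ has at most $n$ elements, then at least $n$ of these points $y$ satisfy $d(y,\alpha)\ge\ell/2$.

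For such a $y$, consider the points $x=z+v$ with $z\in\aff F$, $|z-y|\le\ell/8$, $v\in\mathcal N$ and $|v|\le c_1$. For $a\in\alpha$ we have $v\cdot(z-a)\ge0$, while $v\cdot(z-y)=0$. Hence
\[
|x-a|^2-|x-y|^2\ge|z-a|^2-|z-y|^2\ge\ell^2/8 .
\]
These sets of points $x$ are disjoint for different $y$, and each has probability at least $c\ell^j$. So $\E(\alpha,S)\ge cn\ell^{j+2}$.
\end{proof}

For the upper bound, put $e_\alpha(x)=d(x,\alpha)^2-d(x,S)^2$. For a bounded Borel set $H$ and $\lambda>0$, define
\[
\Lambda_H(\lambda)=\inf_\alpha\Big\{\card\alpha+\frac1\lambda\int_He_\alpha\,dx\Big\},
\]
where $\alpha$ runs over the nonempty finite subsets of $S$. The main estimate concerns source points far from $S$.

\begin{prop}\label{far}
Let $p>q_*$ in cases \textup{(a)} and \textup{(b)}, and let $p>s_*/(1+s_*)$ in case \textup{(c)}. There is $R$ such that, for every bounded Borel set $H\subseteq\{x:d(x,S)\ge R\}$,
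\[
\Lambda_H(\lambda)\le C_H\lambda^{-p}\qquad(0<\lambda\le1).
\]
\end{prop}

\begin{proof}
If $y$ is a nearest point of $S$ to $x$, then
\begin{equation}\label{near}
2(x-y)\cdot(z-y)\le|z-y|^2\qquad\text{for all }z\in S .
\end{equation}

\emph{Case \textup{(a)}.} By Proposition~\ref{hull}, $K$ is a polytope. We first show that $v=x-y$ lies within a fixed distance $C_1$ of the normal cone of $K$ at $y$.

Let $\omega$ be a coding of $y$, and let $wi$ be a prefix of $\omega$. By \eqref{near},
\[
h_{K_w}(v)\le v\cdot y+\tfrac12\rho_w^2\le h_{K_{wi}}(v)+\tfrac12\rho_w^2 .
\]
By \eqref{supp}, the nonnegative function $(h_K-h_{K_i})\circ O_w^{-1}$ is at most $\frac12$ at $v$. At most $N\card G$ distinct functions arise as $wi$ runs over the prefixes of $\omega$. Let $\psi$ be their sum. Then $\psi(v)\le C$, and $\psi$ belongs to a fixed finite list.

Each $\psi$ in the list is linear on the members of a finite decomposition of $\R^k$ into simplicial cones. Write $v$ as a nonnegative combination of the generators of its cone, and delete the generators on which $\psi$ is positive. This gives $v'$ with $\psi(v')=0$ and $|v-v'|\le C\psi(v)\le C_1$. By \eqref{supp}, $h_K(v')=h_{K_{\omega|m}}(v')$ for every $m$. In the limit, $h_K(v')=v'\cdot y$, which proves the assertion.

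Let $F_l$ be the face of $K$ that contains $\ph_{\omega|l}^{-1}(y)$ in its relative interior. Then $\ph_{\omega_l}(F_l)\subseteq F_{l-1}$, so the linear spaces $L_l$ parallel to $\ph_{\omega|l}(F_l)$ decrease with $l$. The point $y$ is also nearest to $x$ in $S_{\omega|l}$. Applying the assertion to this copy of $S$ gives
\begin{equation}\label{flag}
|\Pi_{L_l}(x-y)|\le C_1\rho_{\omega|l}\qquad(l\ge0),
\end{equation}
where $\Pi$ denotes orthogonal projection. Take $R>C_1$. Then $\dim F_0<k$ for $x\in H$.

Call $\mathbf c=(F_0,i_1,F_1,\dots,i_m,F_m)$ a \emph{chain} if the $F_l$ are faces of dimension less than $k$ and $\ph_{i_l}(F_l)\subseteq F_{l-1}$ for each $l$. Call it \emph{active} if $\dim F_m>0$. Its weight is
\[
\beta(\mathbf c)=\prod_{l=1}^m\rho_{i_l}^{\,2+\dim F_l}.
\]
We claim that
\begin{equation}\label{chains}
\sum_{\mathbf c\text{ active}}\beta(\mathbf c)^p<\infty .
\end{equation}
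Along a chain the dimension drops fewer than $k$ times, and each drop can be made in finitely many ways. Consider a stretch without drops that starts at a face $F$ and reads a word $u$. Its faces are determined by $F$ and $u$, because $F_l=K\cap\ph_{i_l}^{-1}(\aff F_{l-1})$ when the dimensions agree. It contributes the factor $\rho_u^{2+\dim F}$ to the weight. Moreover $S_u$ meets $F$, since the vertices of $K$ lie in $S$. So it suffices to show that
\[
\sum_{u:\,S_u\cap F\ne\emptyset}\rho_u^{(2+\dim F)p}<\infty .
\]
Each $K\cap\ph_w^{-1}(F)$ is empty or a face of $K$. Hence the sets $S\cap\ph_w^{-1}(F)$ form a finite family of compact sets, of dimension at most $s_F<(2+\dim F)p$. Proposition~\ref{thin} applies to this family and proves \eqref{chains}.

For each $x\in H$ fix $y$ and $\omega$. Stop the resulting sequence of faces as soon as the weight is at most $\lambda$ or the face is a vertex. A stopped chain either has length zero or extends by one step an active chain of weight greater than $\lambda$. By \eqref{chains}, there are at most $C\lambda^{-p}$ stopped chains. For each of them, with word $w$ and last face $F_m$, put one vertex $a$ of $\ph_w(F_m)$ into $\alpha$.

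Suppose that $x$ stops at this chain. If $F_m$ is a vertex, then $a=y$ and $e_\alpha(x)=0$. Otherwise $\beta(\mathbf c)\le\lambda$. Since $a-y\in L_m$ and $|a-y|\le\rho_w$, estimate \eqref{flag} gives
\[
e_\alpha(x)\le|a-y|^2-2(x-y)\cdot(a-y)\le C\rho_w^2 .
\]
It also gives $|\Pi_{L_l}(x-a)|\le(C_1+1)\rho_{w|l}$ for $l\le m$.

Choose an orthonormal basis whose first $\dim F_l$ vectors span $L_l$, for every $l\le m$. The $j$th coordinate of $x-a$ has absolute value at most $C_H\prod_{l\ge1:\,\dim F_l\ge j}\rho_{i_l}$. So $x$ lies in a box, determined by the chain, of volume at most $C\prod_l\rho_{i_l}^{\dim F_l}$. The chain therefore contributes at most $C\beta(\mathbf c)\le C\lambda$ to $\int_He_\alpha\,dx$. Summing over the stopped chains proves case (a).

\emph{A covering estimate for cases \textup{(b)} and \textup{(c)}.} Fix $\tau>s_*$. For a unit vector $u$ and $\ep\ge0$, let
\[
Y_\ep(u)=\{y\in S:u\cdot(z-y)\le\ep|z-y|\text{ for all }z\in S\}.
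\]
Then $S\cap\ph_w^{-1}(Y_\ep(u))\subseteq Y_\ep(O_w^{-1}u)$. The set $Y_0(u)$ is the intersection of $S$ with a face of dimension less than $k$, so it lies in a $\tau$-thin open set. That open set contains $Y_\ep(u')$ for all $(u',\ep)$ near $(u,0)$. By compactness of the unit sphere, there is $\ep>0$ such that Proposition~\ref{thin}(2) applies to the family of all $Y_\ep(u)$.

Take $R=1/\ep$. By \eqref{near}, every nearest point to a point of $H$ lies in $Y_\ep(u)$ for some $u$ in a fixed finite $\ep/2$-net of the sphere. Consequently, for $0<\eta<1$, these nearest points are covered by the sets $S_w$ with $w$ in a subset $W^*\subseteq W(\eta)$ of size at most $C\eta^{-\tau}$.

\emph{Case \textup{(b)}.} Here $q_*=s_*/3$. Let $\eta=\lambda^{1/3}$, and let $Q=Q_{\eta^2}$ be the polygon of Proposition~\ref{hull}. Let $\alpha$ consist of the vertices of all $\ph_w(Q)$ with $w\in W^*$. Then $\card\alpha\le\eta^{-\tau-o(1)}$.

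Suppose that $x\in H$ has a nearest point in $S_w$. Let $z$ be the nearest point of $\ph_w(Q)$ to $x$, and let $a$ be a vertex of the smallest face of $\ph_w(Q)$ containing $z$. Then $|x-z|\le d(x,S)+\eta^3$ and $x-z\perp a-z$. Hence
\[
e_\alpha(x)\le C\eta^3+|a-z|^2 .
\]
The last term is at most $\eta^2$. It vanishes unless $x$ lies in $\ph_w(Q)$ or in the perpendicular strip over one of its edges. The perimeter is at most $C\eta$, so these points of $H$ have area at most $C\eta$. Each $w$ thus contributes at most $C\eta^3=C\lambda$ to the integral. So $\Lambda_H(\lambda)\le\lambda^{-\tau/3-o(1)}$, and we choose $\tau<3p$.

\emph{Case \textup{(c)}.} Take one point from each $S_w$ with $w\in W^*$. Then $e_\alpha\le C\eta$ on $H$. The choice $\eta=\lambda^{1/(1+\tau)}$ gives $\Lambda_H(\lambda)\le C\lambda^{-\tau/(1+\tau)}$, and we take $\tau$ close to $s_*$.
\end{proof}

\section{Quantization dimensions and quantization coefficients}\label{secD}

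\begin{theorem}\label{face}
Let $S\subseteq\R^k$ be a self-similar set with the open set condition that satisfies \textup{(a)}, \textup{(b)} or \textup{(c)}. For every source regular on $S$, the constrained quantization dimension of order two exists, and
\[
D_2(S)=\sup_F\frac{2s_F}{2+\dim F-s_F},
\]
where $F$ runs over the faces of the convex hull of $S$.
\end{theorem}

By Corollary~\ref{inv}, the same value is obtained for the image of $S$ under a diffeomorphism of a neighborhood into any complete Riemannian $k$-manifold.

\begin{proof}
Let $\bar q=\sup_Fs_F/(2+\dim F)=\max\{q,q_*\}\in(0,1)$. The assertion is that $E_n(S)=n^{1-1/\bar q+o(1)}$.

The hypothesis on the normal cone in Proposition~\ref{lower} holds for $F=K$, for every face of a polytope, and for every edge in the plane. Vertices have $s_F=0$, and in case (c) the supremum is attained at $K$. So Proposition~\ref{lower}, with $\tau\uparrow s_F$, gives the lower bound.

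For the upper bound, take $p$ and $R$ as in Proposition~\ref{far}, with $p\ne q$. Let $\rho_{\min}=\min_i\rho_i$. Choose $T\ge\max\{1,R/\rho_{\min}\}$ so large that $U=\{x:d(x,S)\le T\}$ contains $\supp P$ and $\mathcal O$. Put $H=\{x:\rho_{\min}T\le d(x,S)\le T\}$.

Let $W$ be either some $W(\eta)$ or the set of one-letter words. Let $x\in U$, and let $\omega$ be a coding of a nearest point to $x$. Then $d(x,S)=d(x,S_v)$ for every prefix $v$ of $\omega$. Let $w$ be the prefix that lies in $W$. Either $x\in\ph_w(U)$, or $x\in\ph_v(H)$ for a proper prefix $v$ of $w$, possibly empty. Also, for every prefix $v$,
\[
e_\alpha(x)\le\rho_v^2\,e_{\alpha'}(\ph_v^{-1}x)\qquad\text{if }\alpha\supseteq\ph_v(\alpha').
\]
Taking a union of sets chosen separately for these pieces, we get
\begin{equation}\label{split}
\Lambda_U(\lambda)\le\sum_{w\in W}\Lambda_U(\lambda\rho_w^{-k-2})+\sum_{v\prec W}\Lambda_H(\lambda\rho_v^{-k-2}),
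\end{equation}
where $v\prec W$ means that $v$ is a proper prefix of a word in $W$.

Now take $W=W(\eta)$ with $\eta^{k+2}=\lambda<1$. Use Proposition~\ref{far} and Fact~\ref{fact}, grouping the words $v$ by the dyadic size of $\rho_v$. This gives
\[
\Lambda_U(\lambda)\le C\eta^{-s}+C\sum_{\rho_v>\eta}(\rho_v/\eta)^{(k+2)p}\le C\lambda^{-\max\{p,q\}}.
\]
Choose $\lambda$ so that the right side equals $n/2$. We obtain a set of at most $n$ points with $\int_Ue_\alpha\,dx\le n\lambda$. Hence
\begin{equation}\label{upper}
E_n(S)\le Cn^{1-1/\max\{p,q\}}.
\end{equation}
In each of the three cases, $\max\{p,q\}$ can be taken arbitrarily close to $\bar q$. The theorem follows.
\end{proof}

\begin{theorem}\label{zador}
In the setting of Theorem~\ref{face}, with the Euclidean metric, suppose that $q_*<q$. Put $D=2s/(2+k-s)$. Then $n^{2/D}E_n(S)$ stays between two positive constants.

Suppose also that the ratios are non-lattice, meaning that the numbers $\log\rho_i$ lie in no discrete subgroup of $\R$. Then there is $Q(S)\in(0,\infty)$ such that, for every source regular on $S$ whose density $f$ is continuous near $S$,
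\[
\lim_{n\to\infty}n^{2/D}\big(V_{n,2}-V_{\infty,2}\big)=Q(S)\Big(\int_Sf^{D/(D+2)}\,d\mu\Big)^{(D+2)/D}.
\]
For optimal sets $\alpha_n$, the measures $\frac1n\sum_{a\in\alpha_n}\delta_a$ converge weakly to the probability measure proportional to $f^{D/(D+2)}\mu$.
\end{theorem}

\begin{proof}
Note that $q=D/(D+2)$. Keep the notation of the previous proof, with $p<q$. The first assertion follows from \eqref{upper} and from Proposition~\ref{lower} with $F=K$ and $\tau=s$.

\emph{Step 1: constant density.} Let $\phi(u)=e^{-qu}\Lambda_U(e^{-u})$ for $u\ge0$, and $\phi(u)=0$ for $u<0$. This function is bounded. Put $\xi_i=(k+2)\log(1/\rho_i)$ and
\[
z(u)=\phi(u)-\sum_i\rho_i^s\phi(u-\xi_i).
\]
Inequality \eqref{split} for one-letter words gives $z(u)\le Ce^{-(q-p)u}$ for $u\ge0$. On the other hand, $\int_0^az=\sum_i\rho_i^s\int_{a-\xi_i}^a\phi\ge0$ for every $a>0$. So $z$ is integrable.

Let $\phi_\ep(u)$ and $z_\ep(u)$ be the averages of $\phi$ and $z$ over $[u-\ep,u]$. Then $z_\ep$ is continuous and $\sum_m\sup_{[m,m+1]}|z_\ep|<\infty$, so $z_\ep$ is directly Riemann integrable. Also $\phi_\ep=z_\ep+\sum_i\rho_i^s\phi_\ep(\cdot-\xi_i)$. The non-lattice renewal theorem \cite[Section~XI.1]{Fe} gives
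\[
\lim_{u\to\infty}\phi_\ep(u)=\kappa,\qquad\text{where }\kappa=\frac{\int z}{\sum_i\rho_i^s\xi_i}.
\]
Since $e^{qu}\phi(u)$ is nondecreasing, $e^{-q\ep}\phi_\ep(u)\le\phi(u)\le e^{q\ep}\phi_\ep(u+\ep)$. Letting $\ep\to0$ shows that $\lambda^q\Lambda_U(\lambda)\to\kappa$ as $\lambda\to0$. By Proposition~\ref{far}, enlarging $T$ changes $\Lambda_U$ by $O(\lambda^{-p})$. So $\kappa$ does not depend on $T$.

\emph{Step 2: localization.} For a positive continuous function $\chi$ on $S$, let
\[
\Lambda^\chi(\lambda)=\inf_\alpha\Big\{\sum_{a\in\alpha}\chi(a)+\frac1\lambda\int e_\alpha\,dP\Big\}.
\]
We claim that
\begin{equation}\label{local}
\lim_{\lambda\to0}\lambda^q\Lambda^\chi(\lambda)=\kappa\int\chi^{1-q}f^q\,d\mu .
\end{equation}
Fix a small $\eta$. For $w\in W(\eta)$, let $f_w^\pm$ be the supremum and infimum of $f$ on $\ph_w(U)$, and let $\chi_w^\pm$ be those of $\chi$ on $S_w$. Put $\lambda_w^\pm=\lambda\chi_w^\pm/(f_w^\pm\rho_w^{k+2})$. The construction behind \eqref{split} gives
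\[
\Lambda^\chi(\lambda)\le\sum_{w\in W(\eta)}\chi_w^+\Lambda_U(\lambda_w^+)+O(\lambda^{-p}).
\]
By Step 1, the upper limit in \eqref{local} is at most $\kappa\sum_w\rho_w^s(\chi_w^+)^{1-q}(f_w^+)^q$. This sum tends to the right side of \eqref{local} as $\eta\to0$.

For the lower limit, fix also a small $\zeta$. Call $v\in W(\zeta)$ \emph{inner} if $\dist(S_v,\R^k\setminus\mathcal O)>3T\zeta$, and \emph{outer} otherwise. Since $\mu(\mathcal O)=1$, the sum $\sigma(\zeta)=\sum_{v\text{ outer}}\rho_v^s$ tends to zero with $\zeta$.

Given $\alpha$, add to it all points $\ph_{wv}(0)$ with $w\in W(\eta)$ and $v\in W(\zeta)$. This costs $O(1)$ as $\lambda\to0$. The open set condition gives $S\cap\ph_w(\mathcal O)=\ph_w(S\cap\mathcal O)$. So $\alpha_w=\ph_w^{-1}(\alpha\cap\ph_w(\mathcal O))$ is a subset of $S$.

If $v$ is inner and $x\in\ph_v(U)$, then $d(x,\alpha_w)\le2T\zeta<\dist(x,\R^k\setminus\mathcal O)$. Thus the nearest points to $\ph_w(x)$ in $\alpha$ and in $S$ lie in $\ph_w(\mathcal O)$, and $e_\alpha(\ph_wx)=\rho_w^2e_{\alpha_w}(x)$. Repeat the construction behind \eqref{split} with $W=W(\zeta)$, using the single set $\alpha_w$ for all the inner pieces. We get
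\[
\chi_w^-\Lambda_U(\lambda_w^-)\le\sum_{a\in\alpha\cap\ph_w(\mathcal O)}\chi(a)+\frac1\lambda\int_{\ph_w(\mathcal O)}e_\alpha\,dP+\chi_w^-\sum_{v\text{ outer}}\Lambda_U(\lambda_w^-\rho_v^{-k-2})+O(\lambda^{-p}).
\]
The sets $\ph_w(\mathcal O)$ are disjoint. Sum over $w$, take the infimum over $\alpha$, and use Step 1:
\[
\liminf_{\lambda\to0}\lambda^q\Lambda^\chi(\lambda)\ge\kappa\,(1-\sigma(\zeta))\sum_{w\in W(\eta)}\rho_w^s(\chi_w^-)^{1-q}(f_w^-)^q .
\]
Letting $\zeta\to0$ and then $\eta\to0$ proves \eqref{local}.

\emph{Step 3: the coefficient.} Put $B=\kappa\int f^q\,d\mu$ and $\Gamma(\beta)=\min_n(n+\beta E_n(S))$. By \eqref{local} with $\chi=1$, we have $\beta^{-q}\Gamma(\beta)\to B$ as $\beta\to\infty$. The first assertion of the theorem shows that $B>0$.

If $n(\beta)$ is a minimizer, then $\Gamma((1\pm\ep)\beta)\le\Gamma(\beta)\pm\ep\beta E_{n(\beta)}(S)$. Letting $\beta\to\infty$ and then $\ep\to0$ gives
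\[
E_{n(\beta)}(S)\sim qB\beta^{q-1},\qquad n(\beta)\sim(1-q)B\beta^q .
\]
Define $\beta_n$ by $n=(1-q)B\beta_n^q$. For large $n$ we have $n((1-\ep)\beta_n)\le n\le n((1+\ep)\beta_n)$. Since $E_n(S)$ is monotone, $E_n(S)\sim qB\beta_n^{q-1}$. This is the stated formula, with $Q(S)=q(1-q)^{1/q-1}\kappa^{1/q}$.

\emph{Step 4: the optimal points.} By Step 3, $\beta_n^{-q}(n+\beta_nE_n(S))\to B$. Let $\psi$ be continuous on $S$, and use $\alpha_n$ as a competitor in $\Lambda^{1+\ep\psi}(1/\beta_n)$. By \eqref{local}, for small $\ep$ of either sign,
\[
\liminf_{n\to\infty}\ \ep\,\frac{(1-q)B}{n}\sum_{a\in\alpha_n}\psi(a)\ge\kappa\int\big((1+\ep\psi)^{1-q}-1\big)f^q\,d\mu .
\]
Divide by $|\ep|$ and let $\ep\to0$ from both sides. This gives $\frac1n\sum_{a\in\alpha_n}\psi(a)\to\int\psi f^q\,d\mu\big/\int f^q\,d\mu$, which completes the proof.
\end{proof}

The right side of \eqref{formula} never exceeds $\dim_HS$. So the next theorem shows that \eqref{formula} does not hold for all self-similar sets.

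\begin{theorem}\label{five}
There is a self-similar set $S\subseteq\R^5$, whose pieces $\ph_i(S)$ are pairwise disjoint, such that $\underline D_2(S)>\dim_HS$.
\end{theorem}

\begin{proof}
Let $O_1,O_2,O_3$ be the rotations of $\R^3$ about the coordinate axes through the angle $\arccos(-3/5)$. They freely generate a free group \cite{LPS}, and their entries lie in $\frac15\mathbb Z$. In this proof, words use only the letters $1,2,3$.

For distinct words $v,w$ of length at most $m$, the matrix $O_v-O_w$ has a row of length at least $5^{-m}$. Put $\theta_m=50^{-m}/20$. For a uniformly random unit vector $y$, the event $|O_vy-O_wy|<\theta_m$ has probability at most $10^{-m}/20$. There are at most $\frac98\,9^m$ such pairs, and the resulting series over $m\ge1$ has sum less than one. So we can fix a unit vector $y$ such that
\begin{equation}\label{sep}
|O_vy-O_wy|\ge\theta_m\qquad\text{for all $m$ and all distinct $v,w$ of length at most }m .
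\end{equation}

On $\R\times\R\times\R^3$ put $\ph_i(x_1,x_2,z)=(\rho x_1+i,\ \rho x_2,\ \rho O_iz)$ for $i=1,2,3$. Let $\ph_0$ be the homothety with ratio $\rho$ and center $b=(0,1,y)$. For small $\rho\le\frac15$, the four pieces of the attractor $S$ are disjoint, and $\dim_HS=\log4/\log(1/\rho)$.

Write $\bar x$ for the last four coordinates of $x$. The points $b_v=\ph_v(b)\in S$ satisfy $\bar b_v=\rho^{|v|}(1,O_vy)$. The set of all sums $\sum_vc_v\bar b_v$ with $c_v\ge0$ and $\sum_vc_v\le1$ is compact. It is mapped into itself by the four maps induced on $\R^4$. So for each $a\in S$ we can fix such a representation $\bar a=\sum_vc_v(a)\bar b_v$. For $a=b_v$ we take the one with $c_v=1$.

Fix $m$, and put $\eta=\theta_m^2/10$ and $h=\eta\rho^m$. Let $w$ have length $m$, and let $\xi\in\R^4$ lie within $\eta/2$ of $(-1+4\eta,O_wy)$. Then $\xi\cdot(1,O_vy)$ differs from $4\eta-\frac12|O_vy-O_wy|^2$ by less than $\eta$. Use \eqref{sep} for words of length at most $m$, and $5\rho\le1$ for longer words. This gives
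\[
\xi\cdot\bar b_w\ge3h,\qquad\xi\cdot\bar b_v\le h\quad(v\ne w).
\]
So $\xi\cdot(\bar b_w-\bar a)\ge h$ whenever $c_w(a)\le\frac12$.

Let $Z_w$ be the set of points $x=b_w+(\sigma,\xi)$ with $\xi$ as above and $\sigma^2\le h$. Its volume is $c\,h^{1/2}\eta^4$. Completing the square in the first coordinate, we find that
\[
|x-a|^2-|x-b_w|^2\ge-\sigma^2+2\xi\cdot(\bar b_w-\bar a)\ge h
\qquad\text{for }x\in Z_w\text{ and }c_w(a)\le\tfrac12 .
\]
Taking $a=b_{w'}$ shows that the $3^m$ sets $Z_w$ are disjoint.

By Corollary~\ref{inv}, we may take $P$ to be uniform on a fixed ball containing all the $Z_w$. Each $a\in S$ has $c_w(a)>\frac12$ for at most one $w$. So for $n\le3^m/2$,
\[
E_n(S)\ge c\,3^mh^{3/2}\eta^4\ge c\,(\rho^{3/2}/C_1)^m,
\]
where $C_1$ does not depend on $\rho$. Taking the least admissible $m$ for each $n$ gives
\[
\underline D_2(S)\ge\frac{2\log3}{\frac32\log(1/\rho)+\log C_1}.
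\]
As $\rho\to0$, the ratio of this bound to $\dim_HS$ tends to $\log81/\log64>1$. So any sufficiently small $\rho$ gives the required set.
\end{proof}

\subsection{Observations and Conclusions}
\begin{enumerate}
\item In Theorem~\ref{face}, a face of dimension $j<s$ contributes at most $j$, and a face of dimension $j>s$ contributes at most $2s/(2+j-s)<s$. So $D_2(S)<s$ whenever $s$ is not an integer. For example, $D_2\approx0.533$ for the middle-third Cantor set and $D_2\approx1.313$ for the Sierpi\'nski gasket. Together with Theorem~\ref{five}, this shows that self-similarity forces neither inequality between the constrained quantization dimension and the Hausdorff dimension.

\item The proper faces can decide the value. Take three homotheties centered at the vertices of a triangle, with ratios $\frac12,\frac12,\rho$, where $\rho\le\frac12$. The attractor contains a side of the triangle, and $D_2=\max\{1,\,2s/(4-s)\}$. The dominant face changes at $s=4/3$.

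\item The dimension is not a bi-Lipschitz invariant of $S$. Let $s=\log4/\log5$. The planar four-corner Cantor set with ratio $\frac15$ has $D_2=2s/(4-s)$. A Cantor set on a line with four disjoint pieces of ratio $\frac15$ is bi-Lipschitz equivalent to it, and has $D_2=2s/(3-s)$.

\item Some assumption on the source is needed for the dimension to depend on $S$ alone. For a circular constraint, \cite{PR} finds dimension one when the source is uniform on a concentric circle. When the source is uniform on a diameter, the excess vanishes for $n\ge2$.
\end{enumerate}

\section{Future Directions}\label{secF}

We do not know whether \eqref{formula} holds for all self-similar sets with the open set condition in $\R^3$ and $\R^4$. In higher dimensions, the proof of Theorem~\ref{five} suggests that a general formula would have to involve the spacing of the orbits of the rotation group.

We have not determined the coefficient when $q_*\ge q$, or decided whether it exists in the lattice case. It would also be useful to extend the results to self-conformal constraints. Theorem~\ref{stab} gives control of the excess under the small nonlinear distortions that arise there.

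\begin{thebibliography}{ADM}

\bibitem[ADM]{ADM} S. Alesker, S. Dar and V. Milman, \emph{A remarkable measure preserving diffeomorphism between two convex bodies in $\R^n$}, Geom. Dedicata 74 (1999), 201--212.

\bibitem[BW]{BW} J. A. Bucklew and G. L. Wise, \emph{Multidimensional asymptotic quantization theory with $r$th power distortion measures}, IEEE Trans. Inform. Theory 28 (1982), 239--247.

\bibitem[Fe]{Fe} W. Feller, \emph{An Introduction to Probability Theory and Its Applications}, Vol. II, 2nd ed., Wiley, 1971.

\bibitem[Fu]{Fu} H. Furstenberg, \emph{Ergodic fractal measures and dimension conservation}, Ergodic Theory Dynam. Systems 28 (2008), 405--422.

\bibitem[GL]{GL} S. Graf and H. Luschgy, \emph{Foundations of Quantization for Probability Distributions}, Lecture Notes in Math. 1730, Springer, 2000.

\bibitem[GL2]{GL2} S. Graf and H. Luschgy, \emph{The quantization dimension of self-similar probabilities}, Math. Nachr. 241 (2002), 103--109.

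\bibitem[GL3]{GL3} S. Graf and H. Luschgy, \emph{The point density measure in the quantization of self-similar probabilities}, Math. Proc. Cambridge Philos. Soc. 138 (2005), 513--531.

\bibitem[GLL]{GLL} R. M. Gray, T. Linder and J. Li, \emph{A Lagrangian formulation of Zador's entropy-constrained quantization theorem}, IEEE Trans. Inform. Theory 48 (2002), 695--707.

\bibitem[Gro]{Gro} M. Gromov, \emph{Convex sets and K\"ahler manifolds}, in Advances in Differential Geometry and Topology, World Scientific, 1990, 1--38.

\bibitem[Gru]{Gru} P. M. Gruber, \emph{Optimum quantization and its applications}, Adv. Math. 186 (2004), 456--497.

\bibitem[Ho]{Ho} A. J. Hoffman, \emph{On approximate solutions of systems of linear inequalities}, J. Research Nat. Bur. Standards 49 (1952), 263--265.

\bibitem[Hu]{Hu} J. E. Hutchinson, \emph{Fractals and self-similarity}, Indiana Univ. Math. J. 30 (1981), 713--747.

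\bibitem[LPS]{LPS} A. Lubotzky, R. Phillips and P. Sarnak, \emph{Hecke operators and distributing points on the sphere I}, Comm. Pure Appl. Math. 39 (1986), S149--S186.

\bibitem[PR]{PR} M. Pandey and M. K. Roychowdhury, \emph{Constrained quantization for probability distributions}, arXiv:2305.11110.

\bibitem[PR2]{PR2} M. Pandey and M. K. Roychowdhury, \emph{Constrained quantization for the Cantor distribution}, arXiv:2306.16653.

\bibitem[Po]{Po} K. P\"otzelberger, \emph{The quantization error of self-similar distributions}, Math. Proc. Cambridge Philos. Soc. 137 (2004), 725--740.

\bibitem[Q]{Q} C. Qian, \emph{Asymptotics of constrained quantization for compactly supported measures}, arXiv:2505.10801.

\bibitem[Sc]{Sc} A. Schief, \emph{Separation properties for self-similar sets}, Proc. Amer. Math. Soc. 122 (1994), 111--115.

\bibitem[Sch]{Sch} R. Schneider, \emph{Convex Bodies: The Brunn--Minkowski Theory}, 2nd ed., Cambridge University Press, 2014.

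\bibitem[TD]{TD} A. Tetenov and I. Davydkin, \emph{Hausdorff dimension of the set of extreme points of a self-similar set}, arXiv:math/0202215.

\bibitem[Va]{Va} J. Vass, \emph{On the exact convex hull of IFS fractals}, arXiv:1502.03788.

\bibitem[Vi]{Vi} C. Villani, \emph{Optimal Transport: Old and New}, Springer, 2009.

\bibitem[Z]{Z} P. L. Zador, \emph{Asymptotic quantization error of continuous signals and the quantization dimension}, IEEE Trans. Inform. Theory 28 (1982), 139--149.

\end{thebibliography}

\end{document}
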